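\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}

\title{One Estimate for Convergence and Lipschitz Continuity\\
of Generalized Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein metric is a value-aware loss for model learning because value
functions are Lipschitz. \citet{asadi2018equivalence} proved this Lipschitz
property for generalized value iteration. The shortest complete arguments we
know rest on two estimates: one shows that the iteration converges, and the
other controls the slope of each iterate. We show that one estimate, no harder
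than the second, is enough. It compares two value functions at two states, and
it follows in three lines from the definition of the Wasserstein metric. We
recover the theorem with the same constant, for every non-expansive backup
operator, and without assuming bounded rewards.
\end{abstract}

\section{Introduction}

A model-based agent plans with an estimate of the transition dynamics, so an
error in that estimate matters to the extent that it changes the planner's
values. The value-aware model learning (VAML) loss of \citet{farahmand17}
measures this effect in the worst case over a class of value functions.
\citet{asadi2018equivalence} identified a natural class. Their main theorem,
which also appears in \citet{asadi2018lipschitz}, bounds the Lipschitz
constant of the value function computed by generalized value iteration (GVI).
Over the functions that obey this bound, the VAML loss is a multiple of the
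squared Wasserstein distance.

Bounds of this kind go back at least to \citet{hinderer2005} and
\citet{rachelson2010}. The proof of \citet{asadi2018equivalence} combines
lemmas on sums, compositions, integrals and backup operators, uses
Kantorovich--Rubinstein duality, and takes the convergence of GVI for granted.
The shortest proof we know appears in
\citet[Sections 2.1--2.2]{belomestny2026}, in the special case of bounded
rewards, non-expansive dynamics and the max operator; \citet{zhu2026} follow
the same plan. First, the Bellman operator is a contraction, which compares
\emph{two functions at one state} and gives convergence. Second, it preserves
a Lipschitz bound, which compares \emph{one function at two states}.

We compare \emph{two functions at two states}. This takes the same lines as
the second estimate and makes the first unnecessary. It also removes the need
for a Lipschitz starting point. In particular, for a bounded solution of the
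Bellman equation there is no iteration or limit left: uniqueness and the
Lipschitz bound both reduce to $\Delta\le\gamma\Delta$. The known proof is
already short, and these are the savings we claim over it. If convergence is
granted and the start is Lipschitz, our argument specializes to the known
induction.

The device is borrowed. It is the doubling of variables used for partial
differential equations \citep{kruzkov1970,ishii1990}, which \citet{luiro2018}
combined with couplings to study dynamic programming equations. Two-state
comparisons also underlie the value bounds for bisimulation metrics
\citep{ferns2005}. There, \citet{castro2021} iterate from a constant bound,
and \citet{tao2025} compare the value iterates of two different MDPs. Our
contribution is to use such a comparison in place of both estimates above.

\section{Background}

\subsection{MDPs}

A Markov decision process (MDP) has a state space $\cS$, an action set $\cA$,
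a reward function $R:\cS\times\cA\to\mathbb{R}$, a transition kernel
$T(\cdot\mid s,a)$, and a discount rate $\gamma\in[0,1)$. The state space
carries a metric $d$. All functions and distributions are Borel. Neither $d$
nor $R$ needs to be bounded.

\subsection{Lipschitz Continuity}

\begin{defn}
For $Q:\cS\times\cA\to\mathbb{R}$, the \emph{Lipschitz constant} $K(Q)$ is the
least $\lambda\ge0$ such that $|Q(s,a)-Q(t,a)|\le\lambda\,d(s,t)$ for all
$s,t,a$. We call $Q$ \emph{Lipschitz} if such a $\lambda$ exists.
\end{defn}

We use the same notation for functions of the state alone. Our proof tracks a
version of this property for pairs.

\begin{defn}
For $\lambda,\Delta\in[0,\infty)$, the pair $Q,Q'$ is
\emph{$(\lambda,\Delta)$-close} if
\[
|Q(s,a)-Q'(t,a)|\le\lambda\,d(s,t)+\Delta\qquad\text{for all }s,t,a .
\]
\end{defn}

\subsection{Distance Between Distributions}

\begin{defn}
A \emph{coupling} of two distributions $\mu,\nu$ on $\cS$ is a random pair
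$(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. The \emph{Wasserstein distance}
$W(\mu,\nu)$ is the infimum of $\E\,d(X,Y)$ over all couplings.
\end{defn}

Throughout, rewards and transitions are Lipschitz. We write $K_R:=K(R)$, and
$K_T$ for the least nonnegative constant such that
\begin{equation}
W\big(T(\cdot\mid s,a),T(\cdot\mid t,a)\big)\le K_T\,d(s,t)
\qquad\text{for all }s,t,a .
\label{eq:KT}
\end{equation}

\section{The Value-Aware Loss}

A \emph{backup operator} $f$ turns a vector of action values into one number.
The planner seeks a solution of the Bellman equation $Q=BQ$, where
\[
BQ(s,a):=R(s,a)+\gamma\int f\big(Q(s',\cdot)\big)\,T(ds'\mid s,a),
\]
and the state-value function is $v(s):=f(Q(s,\cdot))$. Whenever $B$ is
applied, its integral is understood to exist and be finite, since otherwise
the planner is undefined.

Replacing $T$ by a model $\widehat T$ affects a backup only through the
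expectation of $v$. Given a class $\mathcal F$ of candidates for $v$, the VAML
loss \citep{farahmand17} is
\[
L(T,\widehat T)(s,a):=\sup_{v\in\mathcal F}
\Big|\int v(s')\,T(ds'\mid s,a)-\int v(s')\,\widehat T(ds'\mid s,a)\Big|^2 .
\]
The next section supplies a class that contains the true $v$.

\section{Lipschitz Generalized Value Iteration}

The proof uses no outside result. We call $f$ a \emph{non-expansion} if
$|f(x)-f(y)|\le\norm{x-y}_\infty$ for all $x,y$. Our first lemma only checks
that this covers the operators of \citet{asadi2018equivalence}. Its argument
is classical \citep{blackwell1965,crandall1980}.

\begin{lemma}\label{lem:operators}
Each of these operators is a non-expansion (with $\cA$ finite wherever a mean
is taken):
\begin{enumerate}
\item $\max(x)$ and $\operatorname{mean}(x)$;
\item $\epsilon$-greedy,
$\epsilon\operatorname{mean}(x)+(1-\epsilon)\max(x)$, for $\epsilon\in[0,1]$;
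\item mellowmax, $\beta^{-1}\log\operatorname{mean}(e^{\beta x})$, for
$\beta\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each is nondecreasing in $x$ and satisfies $f(x+c\mathbf 1)=f(x)+c$. For
$c=\norm{x-y}_\infty$ we have $x\le y+c\mathbf 1$, so $f(x)\le f(y)+c$. Now
exchange $x$ and $y$.
\end{proof}

The second lemma is our only estimate on $B$.

\begin{lemma}[Two-Point Lemma]\label{lem:twopoint}
Let $f$ be a non-expansion. If $Q,Q'$ is $(\lambda,\Delta)$-close, then
$BQ,BQ'$ is $(K_R+\gamma K_T\lambda,\ \gamma\Delta)$-close.
\end{lemma}

\begin{proof}
For any coupling $(X,Y)$ of $T(\cdot\mid s,a)$ and $T(\cdot\mid t,a)$,
\begin{align*}
|BQ(s,a)-BQ'(t,a)|
&\le K_R\,d(s,t)
 +\gamma\,\E\big|f\big(Q(X,\cdot)\big)-f\big(Q'(Y,\cdot)\big)\big|\\
&\le K_R\,d(s,t)+\gamma\lambda\,\E\,d(X,Y)+\gamma\Delta ,
\end{align*}
by non-expansion and closeness. Take the infimum over couplings and
use~\eqref{eq:KT}.
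\end{proof}

\begin{algorithm}
\caption{GVI \citep{littman1996}}
\label{alg:gvi}
\begin{algorithmic}
\STATE {\bfseries Input:} $Q_0$, a tolerance $\delta>0$, a backup operator $f$
\FOR{$n=0,1,2,\dots$}
\STATE $Q_{n+1}\leftarrow BQ_n$
\STATE $\mathrm{diff}_n\leftarrow\norm{Q_{n+1}-Q_n}_\infty$
\STATE {\bfseries stop if} $\mathrm{diff}_n<\delta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the proof of \citet{asadi2018equivalence}, a round of
Algorithm~\ref{alg:gvi} updates all entries at once, and the value function
that GVI computes is the limit of $Q_n=B^nQ_0$. Part~(a) below is their
theorem. Part~(b) adds convergence, and it covers every run on which the
stopping test can be met.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{%
\begin{theorem*}
Let $f$ be any non-expansion, let $Q_0$ be Lipschitz or bounded, and suppose
that $\gamma K_T<1$.
\begin{enumerate}
\item[(a)] If $Q_n\to Q$ pointwise, then $Q$ and its state-value function $v$
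have Lipschitz constant at most
\[
C:=\frac{K_R}{1-\gamma K_T}.
\]
\item[(b)] If some $\mathrm{diff}_m$ is finite, for instance if $R$ and $Q_0$
are bounded, then $Q_n$ converges uniformly.
\end{enumerate}
\end{theorem*}}}

\begin{proof}
Since $K_R+\gamma K_TC=C$, Lemma~\ref{lem:twopoint} says that a backup
multiplies $\lambda-C$ by $\gamma K_T$ and $\Delta$ by $\gamma$. So for any
$(\lambda,\Delta)$-close pair $U,U'$,
\begin{equation}
|B^nU(s,a)-B^nU'(t,a)|
\le\big[C+(\gamma K_T)^n(\lambda-C)\big]\,d(s,t)+\gamma^n\Delta .
\label{eq:main}
\end{equation}

(a) The pair $Q_0,Q_0$ is $(K(Q_0),0)$-close or
$(0,2\norm{Q_0}_\infty)$-close. Letting $n\to\infty$ in \eqref{eq:main} gives
$K(Q)\le C$. Also $K(v)\le K(Q)$, because $f$ is a non-expansion.

(b) By \eqref{eq:main} the pair $Q_m,Q_m$ is $(\lambda,\Delta)$-close for some
$\lambda,\Delta$, so $Q_{m+1},Q_m$ is
$(\lambda,\Delta+\mathrm{diff}_m)$-close. Putting $s=t$ in \eqref{eq:main}
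gives $\mathrm{diff}_{m+n}\le\gamma^n(\Delta+\mathrm{diff}_m)$, which is
summable.
\end{proof}

The original proof also bounds each iterate, and so does ours. For Lipschitz
$Q_0$, inequality \eqref{eq:main} with $\Delta=0$ reads
\[
K(Q_n)\le C+(\gamma K_T)^n\big(K(Q_0)-C\big),
\]
whether or not the iterates converge. Hence $\limsup_nK(Q_n)\le C$. If
$K(Q_0)\le C$, for example if $Q_0=0$, the bound $C$ holds wherever the
algorithm is stopped.

For a bounded solution of the Bellman equation, Lemma~\ref{lem:twopoint} gives
the bound directly. It does not matter how the solution was found, so this
also applies to solutions reached by in-place updates.

\begin{corollary*}
Let $f$ be a non-expansion and $\gamma K_T<1$. Then $Q=BQ$ has at most one
bounded solution, and that solution satisfies $K(Q)\le C$.
\end{corollary*}

\begin{proof}
Let $Q,Q'$ be bounded solutions, possibly equal, and take the least $\Delta$
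for which they are $(C,\Delta)$-close. Lemma~\ref{lem:twopoint} gives
$\Delta\le\gamma\Delta$, so $\Delta=0$. Thus
$|Q(s,a)-Q'(t,a)|\le C\,d(s,t)$, which contains both claims.
\end{proof}

\section{Equivalence of VAML and Wasserstein}

The theorem places the true value function in
$\mathcal L_C:=\{v:K(v)\le C\}$. For completeness, we recall how
\citet{asadi2018equivalence} pass from this to their equivalence. This is the
only step that uses Kantorovich--Rubinstein duality
\citep[Remark~6.5]{villani2009}: if $(\cS,d)$ is complete and separable and
$\mu,\nu$ have finite first moments, then
\[
W(\mu,\nu)=\sup_{g\in\mathcal L_1}\int g\,d(\mu-\nu).
\]
Assume these conditions for $\mu=T(\cdot\mid s,a)$ and
$\nu=\widehat T(\cdot\mid s,a)$, and take $\mathcal F=\mathcal L_C$. For $C>0$
we have $\mathcal L_C=C\mathcal L_1$, and $\mathcal L_1$ is closed under
negation. Therefore
\[
L(T,\widehat T)(s,a)
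=\Big(C\sup_{g\in\mathcal L_1}\int g\,d(\mu-\nu)\Big)^2
=C^2\,W\big(T(\cdot\mid s,a),\widehat T(\cdot\mid s,a)\big)^2 ,
\]
and the two losses have the same minimizers at each $(s,a)$. For $C=0$ the
class consists of constants, and both sides of the identity vanish.

\section{Conclusion and Future Work}

One estimate accounts for both the convergence of GVI and the Lipschitz bound
on its limit. Inequality \eqref{eq:main} gives the first at $s=t$ and the
second as $n\to\infty$.

When $\gamma K_T>1$ the value function can fail to be Lipschitz
\citep[Example~1]{wang2026}, although H\"older bounds are known for a fixed
policy \citep{harder2024}. Lemma~\ref{lem:twopoint} does not require
$\gamma K_T<1$. A natural next step is to see whether it yields sharp moduli
of continuity for general backup operators in that regime.

\end{document}
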